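# NOTE ON THE WORST-CASE STABILITY INDEX IN AVERAGE CONTROL OF NONLINEAR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

We consider average-cost control of autoregressions in $\mathbb R^m$ with drift bounded by $R$, bounded cost, and a bounded, uniformly nondegenerate noise coefficient. The true and the approximating noise densities obey two-sided bounds of the type $\exp(-\mathrm{const}\,|s|^\alpha)$, $\alpha>1$. For every such pair and all large $R$, we construct a two-action model whose stability index is at least a constant times an explicit discrepancy between the two laws, less an exponentially small term. We also prove that the same discrepancy, at a constant multiple of the radius, bounds the index in every model. For scalar normal laws with parameters in a fixed compact set, the best factor in front of the Prokhorov distance that does not involve Lipschitz constants has order $\log\frac1{1-\lambda}$ as the ergodicity coefficient $\lambda$ tends to 1.

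*Keywords:* Markov control processes, average criterion, stability index, lower bounds, nonlinear autoregression

*Classification:* 90C40, 93E20, 60J05

## 1. SETTING OF THE PROBLEM

Consider two control processes on $X=\mathbb R^m$:

$$x_t=H(x_{t-1},a_t)+G(x_{t-1},a_t)\,\xi_t,\qquad t=1,2,\dots,\tag{1.1}$$

$$\widetilde x_t=H(\widetilde x_{t-1},\widetilde a_t)+G(\widetilde x_{t-1},\widetilde a_t)\,\widetilde\xi_t,\qquad t=1,2,\dots\tag{1.2}$$

The actions belong to a compact metric space $A$. The sequences $\{\xi_t\}$ and $\{\widetilde\xi_t\}$ are i.i.d. in $\mathbb R^m$, with laws $\mu$ and $\widetilde\mu$. Given a one-step cost $c$, let $J(f)$ and $\widetilde J(f)$ be the long-run average costs of a stationary policy $f:X\to A$ in the two processes, and let $J_*$, $\widetilde J_*$ be the optimal values. A controller who knows only $\widetilde\mu$ uses a stationary policy $\widetilde f_*$ that is optimal for (1.2). The resulting loss is the *stability index*

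$$\Delta:=J(\widetilde f_*)-J_*.$$

Let $\lambda$ be the least number for which the transition probabilities of both processes satisfy $\|p(\cdot|x,a)-p(\cdot|x',a')\|\le2\lambda$ in the total variation norm. For general Markov control processes with $\lambda<1$ and Lipschitz data, Martínez Sánchez and Zaitseva [6] proved that

$$\Delta\le K\,\ell\pi(\mu,\widetilde\mu),\tag{1.3}$$

where $\ell\pi$ is the Lévy–Prokhorov metric and $K$ has order $(1-\lambda)^{-2}$. Their first example is the scalar process (1.1) with normal noise. If $H$ ranges over $[-R,R]$ in that example, then $1-\lambda$ is exponentially small in $R^2$. So (1.3) is informative only for exponentially small errors.

The average-cost estimates of [4] and the more recent ones of [12] also depend on a contraction or minorization parameter, or on the regularity of the value function. For uncontrolled chains, the perturbation theory of [3, 8] relies on mixing as well.

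The earlier results closest to ours concern finite chains. O'Cinneide [7] showed that a small relative error $\varepsilon$ in the transition probabilities of an irreducible $N$-state chain causes a relative error $O(N\varepsilon)$ in the invariant law, however slowly the chain mixes. Refinements are given in [9, 10]. These bounds involve the number of states or a sum over the matrix entries, and they do not apply to (1.1).

The purpose of this note is to find how large $\Delta$ can be for a *prescribed* pair $\mu,\widetilde\mu$ of light-tailed laws when $|H|\le R$. The laws need not be smooth or belong to a parametric family. Roughly, a relative error on events of probability $e^{-r^\alpha}$ can be amplified by the factor $(R/r)^m$ and by no more, and errors at different scales $r$ do not add up.

## 2. ASSUMPTIONS AND THE RESULTS

Fix $m\ge1$, $\alpha>1$ and $\Gamma\ge1$. Unless stated otherwise, constants depend only on these three numbers. The letter $C$ denotes such a constant and may change from line to line. We write $u\asymp v$ when $u/C\le v\le Cu$.

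**Assumption 2.1.** (*Tail conditions*) The laws $\mu,\widetilde\mu$ have densities $g,\widetilde g$ with

$$\Gamma^{-1}e^{-\Gamma|s|^\alpha}\le g(s),\ \widetilde g(s)\le\Gamma e^{-|s|^\alpha/\Gamma},\qquad s\in\mathbb R^m .$$

**Assumption 2.2.** (*Boundedness conditions*) The functions $H$, $G$, $c$ are Lipschitz, with arbitrary Lipschitz constants, and for some $R\ge1$,

$$|H|\le R,\qquad\|G\|\le\Gamma,\qquad\|G^{-1}\|\le\Gamma,\qquad|c|\le1 .$$

We call such a collection $(A,H,G,c)$ a *model of radius $R$*. Let $\Delta^*(R)$ be the supremum of $\Delta$ over these models and over the choices of $\widetilde f_*$, the pair $\mu,\widetilde\mu$ being fixed.

With $z=H(x,a)$, the transition densities of both processes satisfy

$$C_0^{-1}e^{-C_0|y-z|^\alpha}\le p(y|x,a)\le C_0e^{-|y-z|^\alpha/C_0}.\tag{2.1}$$

Hence $1-\lambda\ge e^{-CR^\alpha}$. The following facts are then standard (see [5]). Every stationary policy $f$ has a unique invariant probability $q_f$, and $J(f)=\int c(x,f(x))\,q_f(dx)$. The Poisson equation

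$$h(x)=c(x,f(x))-J(f)+\int h(y)\,p(y|x,f(x))\,dy\tag{2.2}$$

has a solution with $\|h\|_{sp}:=\sup h-\inf h\le2/(1-\lambda)$. The same holds for (1.2). These facts need only Borel $H,G,c$. Under Assumption 2.2 the transition probabilities are also continuous in total variation, so stationary optimal policies exist.

For $r,\rho\ge1$ put

$$\eta(r):=\min\Big\{1,\ \sup_B\frac{|\widetilde\mu(B)-\mu(B)|}{\mu(B)+e^{-r^\alpha}}\Big\},\qquad
\delta_\rho:=\min\Big\{1,\ \max_{1\le r\le\rho}\Big(\frac\rho r\Big)^m\eta(r)\Big\},\tag{2.3}$$

where $B$ runs over the Borel sets. Both functions are continuous and nondecreasing.

**Theorem 1.** There are constants $C_1,\rho_0\ge1$ and $\kappa\in(0,1)$ with the following property. For every pair $\mu,\widetilde\mu$ satisfying Assumption 2.1 and every $\rho\ge\rho_0$, there is a model of radius $C_1\rho$, with $A=\{0,1\}$ and $G\equiv I$, in which every choice of $\widetilde f_*$ gives

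$$\Delta\ \ge\ \kappa\,\delta_\rho-e^{-\rho^\alpha}\delta_{3\rho}.\tag{2.4}$$

**Theorem 2.** There is a constant $C_2$ such that, under Assumptions 2.1 and 2.2, every stationary policy $f$ satisfies

$$|J(f)-\widetilde J(f)|\le C_2\,\delta_{C_2R}.\tag{2.5}$$

In particular, $\Delta\le2C_2\,\delta_{C_2R}$. Inequality (2.5) remains true when $H,G,c$ are only Borel.

**Remark 1.** Suppose that $\delta_{2\rho}\le C'\delta_\rho$ for all $\rho\ge R/C_1$. If $R$ exceeds a constant, the last term in (2.4) is absorbed, and the two theorems give

$$\Delta^*(R)\asymp\delta_R.\tag{2.6}$$

The constants here depend also on $C'$. This covers both examples of Section 3.

**Remark 2.** The Lipschitz constants of the models in Theorem 1 are not bounded uniformly. Thus the theorem limits those estimates which, like (2.5), do not involve them. We prove nothing for $\alpha\le1$ or for discrete $\widetilde\mu$.

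Now let $\mu$ be an unknown member of a family $\mathcal P$, and let a stationary policy $\widehat f$ be chosen from the model and $n$ independent observations of $\xi_1$. Define

$$\mathcal E_n(R,\mathcal P):=\sup_{\text{models of radius }R}\ \inf_{\widehat f}\ \sup_{\mu\in\mathcal P}\ E\big[J(\widehat f)-J_*\big].$$

Let $\mathcal N$ be the family of normal laws $N(\theta,\Sigma)$ with $|\theta|\le1$ and $\frac12I\le\Sigma\le2I$. It satisfies Assumption 2.1 with $\alpha=2$ and a suitable $\Gamma$.

**Corollary 1.** There is a constant $R_0$ such that the following holds for $R\ge R_0$ and $n\ge1$.

(a) $\mathcal E_n(R,\mathcal N)\asymp\min\{1,\ R^{\max(m,2)}n^{-1/2}\}$.

(b) Let $g_0$ satisfy the bounds of Assumption 2.1, and let $\mathcal P$ consist of all laws with densities between $g_0/2$ and $2g_0$. Then $\mathcal E_n(R,\mathcal P)\ge C^{-1}\min\{1,\ e^{R^\alpha/C}n^{-1/2}\}$.

## 3. SOME EXAMPLES

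**Example 1.** (Normal noise; compare Example 1 in [6]) Let $\mu=N(\theta,\Sigma)$ and $\widetilde\mu=N(\widetilde\theta,\widetilde\Sigma)$ belong to $\mathcal N$. Put $e_1=|\theta-\widetilde\theta|$ and $e_2=\|\Sigma-\widetilde\Sigma\|$. We claim that

$$\eta(r)\asymp\min\{1,\ e_1r+e_2r^2\}.\tag{3.1}$$

The function $\Psi=\log(\widetilde g/g)$ is a quadratic polynomial, and $|\Psi(s)|\le Ce_1(1+|s|)+Ce_2(1+|s|)^2$. For the upper bound we may assume $e_1r+e_2r^2\le1$. On a ball about the origin whose radius is a large constant times $r$, we have $|\widetilde g/g-1|\le C(e_1r+e_2r^2)$. Outside this ball, $|\widetilde g-g|\le|\Psi|\max(g,\widetilde g)$ has integral at most $C(e_1+e_2)e^{-r^2}$. This gives the upper bound.

For the lower bound, let $\Psi_*$ be the maximum of $|\Psi|$ on $\{|s|\le r/(2\sqrt\Gamma)\}$. Rescale by $r$ and use the equivalence of norms on quadratic polynomials. This gives

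$$C\Psi_*\ge r|\nabla\Psi(0)|+r^2\|\nabla^2\Psi\|\ge(e_1r+e_2r^2)/C,$$

and also $|\nabla\Psi|\le C\Psi_*/r$ on $\{|s|\le r/\sqrt\Gamma\}$. So this last ball contains a ball $B$ of radius $r/C$ on which $\Psi$ has one sign and $|\Psi|\ge\Psi_*/2$. Then $\mu(B)\ge e^{-r^2}/C$ and $|\widetilde\mu(B)-\mu(B)|\ge(1-e^{-\Psi_*/2})\mu(B)$. This proves (3.1).

By (2.6), for large $R$,

$$\Delta^*(R)\asymp\min\big\{1,\ R^me_1+R^{\max(m,2)}e_2\big\}.\tag{3.2}$$

In the scalar case, an error in the variance can therefore be $R$ times more harmful than an equal error in the mean.

To compare with (1.3), note that $\ell\pi(\mu,\widetilde\mu)\asymp e_1+e_2$. Indeed, $\ell\pi\le2\eta(1)$. Conversely, the Dudley metric is at most $2\ell\pi$ [1], and it controls the difference of the characteristic functions on the unit ball.

By (2.1), the range of $H$ has diameter at most $C\log^{1/2}\frac e{1-\lambda}$. After moving the origin of $X$, Theorem 2 gives

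$$\Delta\le C\Big(\log\frac e{1-\lambda}\Big)^{\max(1,\,m/2)}\ell\pi(\mu,\widetilde\mu),\qquad\mu,\widetilde\mu\in\mathcal N.\tag{3.3}$$

Take $e_1=0$ and $e_2=R^{-\max(m,2)}$ in (3.2), and recall that $\log\frac e{1-\lambda}\le CR^2$. We see that (3.3) is attained, up to a constant factor, along a sequence of models with $\lambda\uparrow1$.

**Example 2.** (An error on rare events) Let $g$ satisfy the bounds of Assumption 2.1. Take $t\ge1$, $0<\varepsilon\le1/2$, and any disjoint sets $B_+,B_-$ with $\mu(B_\pm)=e^{-t^\alpha}$. Put $\widetilde g=(1+\varepsilon1_{B_+}-\varepsilon1_{B_-})g$. The pair satisfies Assumption 2.1 with $2\Gamma$, and

$$\eta(r)=\frac{\varepsilon}{1+e^{t^\alpha-r^\alpha}}.$$

For $1\le r\le t$ we have $t^\alpha-r^\alpha\ge t/r-1$. Hence $\delta_\rho\asymp\min\{1,\varepsilon(\rho/t)^m\}$ for $\rho\ge t$, and (2.6) gives

$$\Delta^*(R)\asymp\min\{1,\ \varepsilon(R/t)^m\},\qquad R\ge Ct.\tag{3.4}$$

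The location of $B_\pm$ plays no role. Here $\ell\pi(\mu,\widetilde\mu)\le\varepsilon e^{-t^\alpha}$. The choice $t=R/C$ shows that for general pairs, a factor in (1.3) that is free of Lipschitz constants must grow at least as a positive power of $(1-\lambda)^{-1}$.

## 4. THE PROOF OF THEOREM 1

We make $H$ imitate a random walk that is fair under $\mu$ and biased under $\widetilde\mu$. A long walk accumulates a small bias, as in the gambler's ruin problem. The controller will choose between the walk and a lottery of slightly higher true cost.

Put $\nu=\widetilde\mu-\mu$. We may assume that

$$\delta_\rho>e^{-\rho^\alpha}\delta_{3\rho},\tag{4.1}$$

since otherwise (2.4) is trivial. Let $r\in[1,\rho]$ maximize $\eta(r)/r^m$, and set

$$\varepsilon:=\eta(r)>0,\qquad\beta:=e^{-r^\alpha}/100 .$$

Let $k\ge0$ be the largest integer with $2^{mk}\le\delta_\rho/\varepsilon=\min\{1/\varepsilon,(\rho/r)^m\}$. Put $N=2^{mk}$ and $M=N+1$. Then

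$$2^kr\le\rho,\qquad2^{-m}\delta_\rho\le\varepsilon M\le2.\tag{4.2}$$

*Step 1. A test function and a tail estimate.* Choose $B$ with $|\nu(B)|\ge\frac\varepsilon2(\mu(B)+e^{-r^\alpha})$, and let $\psi=\dfrac{\varepsilon\beta}{2\nu(B)}1_B$. Then

$$|\psi|\le\frac1{100},\qquad\int\psi\,d\nu=\frac{\varepsilon\beta}2,\qquad\int|\psi|\,d\mu\le\beta,\qquad\int|\psi|\,d\widetilde\mu\le\frac{3\beta}2.\tag{4.3}$$

Fix $K_0$ so that both laws give the set $\{|s|\ge K_0y\}$ mass at most $e^{-y^\alpha}$ for all $y\ge1$. By (2.3) and the Hahn decomposition, the $|\nu|$-measure of this set is at most $4\eta(y)e^{-y^\alpha}$.

The choice of $r$ gives $\eta(y)\le\varepsilon y^m$ for $1\le y\le\rho$. From (4.1) we get $\eta(3\rho)\le\delta_{3\rho}\le\varepsilon\rho^me^{\rho^\alpha}$. Treating $y\le\rho$ and $y\ge\rho$ separately, we find that the measure $\bar\mu:=\mu+\widetilde\mu+|\nu|/\varepsilon$ satisfies

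$$\bar\mu(|s|\ge3K_0y)\le6y^me^{-y^\alpha}+6\rho^me^{-2\rho^\alpha},\qquad y\ge1.\tag{4.4}$$

Let $L=6K_0K_1r$, where the constant $K_1\ge1$ is chosen below, and let $W(s)=\min\{M,4^{m|s|/L}\}$. Since $M\le2^{m(k+1)}$, formulas (4.2) and (4.4) give

$$\int_{|s|\ge L/2}W^3d\bar\mu\le\sum_{j=1}^{k+1}8^{m(j+1)}\bar\mu\big(|s|\ge\tfrac{jL}2\big)
\le6\sum_{j\ge1}8^{m(j+1)}(jK_1r)^me^{-(jK_1r)^\alpha}+C\rho^{4m}e^{-2\rho^\alpha}.$$

We have $y^me^{-y^\alpha}\le Ce^{-y^\alpha/2}$, $(jK_1r)^\alpha\ge jK_1r^\alpha$ and $r\le\rho$. So large constants $K_1$ and $\rho_0$ ensure that

$$\int_{|s|\ge L/2}W^3\,d\bar\mu\le\frac\beta{100}.\tag{4.5}$$

*Step 2. The values of $H$.* We use *inner* labels $1,\dots,N$ and *outer* labels $0,M,*$. The points with inner labels form a discrete version of a Cantor set of positive measure. Write

$$i-1=\sum_{j=0}^{k-1}\sum_{l=1}^mu_{jl}\,2^{mj+l-1},\qquad u_j=(u_{j1},\dots,u_{jm})\in\{0,1\}^m,$$

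and put $z_i=L\sum_{j<k}(2^{j+1}-1)u_j$. Place $z_0,z_M,z_*$ on the first coordinate axis at $-L2^{k+1}$, $-2L2^{k+1}$ and $-3L2^{k+1}$. By (4.2), all the points lie in a ball $\{|z|\le C_1\rho\}$.

Let $i\ne i'$ be inner, and let $j$ be the largest index with $u_j\ne u'_j$. Then

$$|z_i-z_{i'}|\ge L\Big(2^{j+1}-1-\sum_{j'<j}(2^{j'+1}-1)\Big)=L(j+1),\qquad|i-i'|+1\le2^{m(j+1)}.\tag{4.6}$$

A point with an outer label is at distance at least $L(k+1)$ from all the others. Partition $\mathbb R^m$ into Borel cells $Y_i$ by assigning each point to a nearest $z_i$.

*Step 3. A randomized walk.* Put

$$\tau=\frac{126\beta}{M^2}<\frac12,\qquad\Theta=\frac{(1-\tau)\varepsilon M}{126},\qquad i_0=\lfloor M/2\rfloor .$$

By (4.2), $\delta_\rho/C\le\Theta\le1/63$. Let $v_i=i$ for $0\le i\le M$, and let $v_*=i_0+\Theta M/10\in(0,M)$.

For each $y$ we define a probability vector $(\phi_0(y),\dots,\phi_M(y))$. The definition involves numbers $\gamma_i$ with $|\gamma_i|\le2\beta$, to be chosen shortly.

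- If $y\in Y_i$ with $i$ inner, put $\zeta=\psi(y-z_i)+\gamma_i$. Give mass $|\zeta|$ to $i+\operatorname{sign}\zeta$ and the rest to $i$.
- If $y\in Y_i$ with $i$ outer, give mass $v_i/M$ to $M$ and the rest to $0$.

The mean $\chi(y)=\sum_jj\phi_j(y)$ equals $i+\zeta$ in the first case and $v_i$ in the second.

Suppose that $z_i+s\in Y_{i'}$ with $i'\ne i$. Then $|z_i-z_{i'}|\le2|s|$, and Step 2 shows that

$$|s|\ge L/2,\qquad|j-v_i|\le W(s)\ \text{ whenever }\phi_j(z_i+s)>0.\tag{4.7}$$

Moreover $W(s)\ge2$, and $W(s)=M$ if $i$ is outer.

Define $Q_{ij}=\int\phi_j(z_i+s)\,\mu(ds)$, $Q_{i*}=0$, and the drifts $b_i=\sum_jjQ_{ij}-v_i$. Define $\widetilde Q$ and $\widetilde b$ from $\widetilde\mu$ in the same way.

The conditions $b_i=0$, $1\le i\le N$, form a linear system for $(\gamma_j)$ with matrix $(\mu(Y_j-z_i))_{i,j}$. By (4.3), (4.5) and (4.7), its right-hand sides are at most $1.01\beta$ in absolute value. Its matrix is within $\beta/50$ of the identity in the maximum row-sum norm. So it has a solution with $|\gamma_i|\le2\beta$, and we fix this solution.

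Let $i$ be inner. Then $\widetilde b_i=\int(\chi(z_i+s)-i)\,\nu(ds)$. The integrand equals $\psi(s)+\gamma_i$ when $z_i+s\in Y_i$. Otherwise it differs from this value by at most $W+1\le W^3$. Since $\nu(\mathbb R^m)=0$, formulas (4.3) and (4.5) give

$$b_i=0,\qquad0.49\,\varepsilon\beta\le\widetilde b_i\le0.51\,\varepsilon\beta,\qquad\sum_j(j-i)^2\widetilde Q_{ij}\le\frac{3\beta}2+2\beta+\frac\beta{100}\le4\beta.\tag{4.8}$$

Let $i$ be outer. Then $\bar\mu\{s:z_i+s\notin Y_i\}\le\beta/(100M^3)$ by (4.5). Therefore

$$|b_i|,\ |\widetilde b_i|,\ \frac{|\widetilde b_i-b_i|}\varepsilon,\ \sum_{j=1}^N\widetilde Q_{ij}\ \le\ \frac\beta{100M^2}.\tag{4.9}$$

The second-moment bound in (4.8) also holds for $i=0$ and $i=M$.

*Step 4. Costs.* Put

$$V_i=\frac{v_i}M-\frac12,\qquad c_i=V_i-\frac{(1-\tau)b_i}{\tau M}.$$

Then $|c_i|\le1$ by (4.8) and (4.9), and $V=\tau c+(1-\tau)QV$. Let $\widetilde V$ solve $\widetilde V=\tau c+(1-\tau)\widetilde Q\widetilde V$.

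Let $\{I_t\}$ be the chain with matrix $\widetilde Q$. Let $T$ be independent of it, with $P(T=t)=\tau(1-\tau)^t$ for $t\ge0$, so that $ET\le1/\tau$. Subtracting the two equations and iterating, we obtain

$$\widetilde V_i-V_i=\frac{1-\tau}{\tau M}\,E_i(\widetilde b-b)(I_T)=\frac{\Theta}{\varepsilon\beta}\,E_i(\widetilde b-b)(I_T).\tag{4.10}$$

Start the chain at $i_0$. By (4.2), (4.8) and (4.9), the quantity $E(I_t-i_0)^2$ grows by at most $7\beta$ per step. Both $0$ and $M$ are at distance at least $M/3$ from $i_0$. So $I_T$ is outer with probability at most $63\beta/(\tau M^2)=1/2$. By (4.10), $\widetilde V_{i_0}-V_{i_0}\ge0.23\,\Theta$.

Start the chain at $*$. By (4.9), $I_T$ is inner with probability at most $\beta/(100M^2\tau)\le0.01$. Hence $\widetilde V_*-V_*\le0.02\,\Theta$. Together with the definition of $v_*$, these bounds give

$$V_*-V_{i_0}=\Theta/10,\qquad\widetilde V_{i_0}-\widetilde V_*\ge\Theta/10.\tag{4.11}$$

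*Step 5. A Borel model.* We use the theorem of Dvoretzky, Wald and Wolfowitz [2]. Given finitely many finite nonatomic measures and a finite measurable partition of unity $\{\varphi_j\}$, it provides a measurable partition $\{E_j\}$ such that $1_{E_j}$ and $\varphi_j$ have equal integrals under each of the measures.

Apply it to the translates of $\mu$, $\widetilde\mu$ and $|\nu|$ by all the $z_i$, and to the functions $\tau,(1-\tau)\phi_0,\dots,(1-\tau)\phi_M$. Call the resulting sets $Z,E_0,\dots,E_M$. Let $\iota(x,a)=j$ for $x\in E_j$. For $x\in Z$, let $\iota(x,0)=i_0$ and $\iota(x,1)=*$. Define

$$H(x,a)=z_{\iota(x,a)},\qquad c(x,a)=c_{\iota(x,a)},\qquad G\equiv I .$$

Every stationary policy $f$ has $q_f(Z)=\widetilde q_f(Z)=\tau$. Put

$$w(f)=q_f(Z\cap\{f=1\})/\tau,\qquad\widetilde w(f)=\widetilde q_f(Z\cap\{f=1\})/\tau .$$

The law $\sigma$ of $\iota(x,f(x))$ under $q_f$ satisfies $\sigma=(1-\tau)\sigma Q+\tau\sigma_0$, where $\sigma_0$ gives mass $1-w(f)$ to $i_0$ and $w(f)$ to $*$. Integrating $V$ yields $J(f)=(1-w(f))V_{i_0}+w(f)V_*$. The same argument applies to $\widetilde J$. By (4.11),

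$$J(f)-\inf_{f'}J(f')=\frac\Theta{10}\,w(f),\qquad\widetilde J(f)-\inf_{f'}\widetilde J(f')\ge\frac\Theta{10}\big(1-\widetilde w(f)\big).\tag{4.12}$$

*Step 6. A Lipschitz model.* By (2.1), all transition densities with $|H|\le C_1\rho$ lie between two fixed positive integrable functions $\underline p\le\overline p$. The same is then true of all invariant densities.

Given $\varepsilon'>0$, choose compact subsets of $Z,E_0,\dots,E_M$ whose union has a complement $O$ with $\int_O\overline p\le\varepsilon'$. These compact sets are disjoint, so $H$ and $c$ are Lipschitz on their union. Extend them to Lipschitz functions $H',c'$ with $|H'|\le C_1\rho$ and $|c'|\le1$.

Integrate (2.2) against the invariant probability of the new model. The two models agree off $O$, so

$$|J'(f)-J(f)|\le(2+\|h\|_{sp})\,\varepsilon' .$$

The same estimate holds for $\widetilde J$. Both errors tend to zero with $\varepsilon'$, uniformly in $f$.

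Let $f$ be any stationary policy that is optimal for the new model under $\widetilde\mu$. As $\varepsilon'\to0$, (4.12) gives $\widetilde q_f(Z\cap\{f=0\})\to0$. Hence the integral of $\underline p$ over this set tends to zero. By absolute continuity, so does the integral of $\overline p$. Thus $w(f)\to1$, uniformly over the choice of $f$. For small $\varepsilon'$, (4.12) gives $\Delta\ge\Theta/20\ge\kappa\delta_\rho$ in the new model. $\square$

## 5. THE PROOF OF THEOREM 2

Fix a stationary policy $f$. Let $z_x=H(x,f(x))$, and let $P_x,\widetilde P_x$ be the two transition probabilities from $x$. Let $h$ solve (2.2). Put

$$u_x=\int h\,dP_x,\qquad N_x(t)=\int|h-t|\,dP_x,\qquad d_x=N_x(u_x),$$

$$D_x(t)=\min\Big\{\int(h-t)_+\,dP_x,\ \int(t-h)_+\,dP_x\Big\}.$$

The first term in the minimum is the smaller one when $t\ge u_x$. We will use the inequalities

$$|h(x)-u_x|\le2,\qquad N_x(t)\le d_x+|t-u_x|,\qquad d_x\le2N_x(t).\tag{5.1}$$

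A large constant $r_0\ge16$ is fixed in the proof of the lemma below. Take $\rho=CR$ so large that $\rho\ge\max(R,r_0)$ and $\|h\|_{sp}\le e^{\rho^\alpha}$. A *scale* is a number $r=2^jr_0\le\rho$ with $j\ge0$ an integer. For $x\in X_1:=\{x:d_x>1\}$ and a scale $r$, let

$$E_{x,r}=\big\{e^{r^\alpha}d_x<|h-u_x|\le e^{(2r)^\alpha}d_x\big\},\qquad\sigma_{x,r}=\int_{E_{x,r}}|h-u_x|\,dP_x .$$

For each $x\in X_1$ these sets partition $\{|h-u_x|>e^{r_0^\alpha}d_x\}$.

**Lemma 1.** Let $q$ be any probability on $X$, and let $\mathcal D=\sup_t\int D_x(t)\,q(dx)$. Then

$$\int_{X_1}\Big(d_x+\sum_rr^m\sigma_{x,r}\Big)\,q(dx)\le C\rho^m\,\mathcal D.\tag{5.2}$$

*Proof.* Call a pair $(x,r)$ *active* if $x\in X_1$ and $\sigma_{x,r}>r^{-m-1}d_x$. Let $a_x$ be the sum of $r^m\sigma_{x,r}$ over the scales that are active at $x$. Steps 1–4 show that

$$\int_{X_1}a_x\,q(dx)\le C\rho^m\mathcal D.\tag{5.3}$$

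For this we may assume that active pairs exist. Then $h$ is not a.e. constant, so all $N_x(t)$ are positive. The constants $C$ in Steps 1–3 depend neither on $r_0$ nor on the parameter $\vartheta$ introduced there.

*Step 1. Comparison of states.* By (2.1), there is a constant $K_2$ such that the ball $B=B(z_x,K_2r)$ satisfies $P_x(B^c)\le e^{-(2r)^\alpha-r^\alpha}$ for all $r\ge1$. We require that $e^{-r^\alpha}\le\min\{1/8,\ r^{-m-1}/2\}$ for $r\ge r_0$.

Let $(x,r)$ be active. Then $\int_{E_{x,r}\cap B}|h-u_x|\,dP_x\ge\frac12r^{-m-1}d_x$. There are two cases.

- If $|t-u_x|\le4d_x$, then $|h-t|\ge|h-u_x|/2$ on $E_{x,r}$, and $N_x(t)\le5d_x$.
- If $|t-u_x|>4d_x$, then $\int_B|h-t|\,dP_x\ge|t-u_x|/2-d_x\ge N_x(t)/5$.

In both cases $N_x(t)\le20r^{m+1}\int_B|h-t|\,dP_x$. Comparing densities on $B$ by (2.1), we get

$$N_x(t)\le\exp\{C(r+|z_x-z_{x'}|)^\alpha\}\,N_{x'}(t)\qquad\text{for all }x'\in X,\ t\in\mathbb R.\tag{5.4}$$

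*Step 2. A local scale.* Define

$$\omega(y)=\inf\{r+|y-z_x|:\ (x,r)\text{ active}\}.$$

This function is 1-Lipschitz, and $\omega(y)\ge\max\{1,|y|-R\}$. For each $y$ choose an active pair $(x(y),r(y))$ with $r(y)+|y-z_{x(y)}|\le2\omega(y)$, and write $n_y=N_{x(y)}$. By (5.4),

$$|\log(n_y(t)/n_{y'}(t))|\le C\omega(y)^\alpha\qquad\text{if }|y-y'|\le\omega(y)/2.$$

Let $\Lambda(y,y')$ be the integral of $\omega^{\alpha-1}$ along the segment $[y,y']$. Since $\omega$ is 1-Lipschitz,

$$\max_{[y,y']}\omega^\alpha\le\min_{[y,y']}\omega^\alpha+\alpha\Lambda(y,y').\tag{5.5}$$

Traverse the segment in steps, the step from a point $y''$ having length $\omega(y'')/2$. The last step may be shorter. Each full step contributes at least $(\omega(y'')/2)^\alpha$ to $\Lambda$. Hence

$$|\log(n_y(t)/n_{y'}(t))|\le C\Big(\Lambda(y,y')+\max_{[y,y']}\omega^\alpha\Big).\tag{5.6}$$

*Step 3. A region for each active pair.* For $\vartheta\in(0,1)$ and an active pair $(x,r)$, put

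$$S_{x,r}=\{y:\ \Lambda(z_x,y)\le(\vartheta r)^\alpha\}.$$

This set is star-shaped about $z_x$. Since $\omega(z_x)\le r$ and $1+\alpha\le2^\alpha$, formula (5.5) gives $\omega\le2r$ on $S_{x,r}$.

Along each ray from $z_x$, the function $\Lambda$ increases continuously to infinity. Inside $S_{x,r}$ we have $|y-z_x|\ge(2r)^{1-\alpha}\Lambda(z_x,y)$. Use polar coordinates, with $\Lambda$ as the radial variable of integration. This gives

$$\int_{S_{x,r}}\Big(\frac{\omega(y)}r\Big)^{\alpha-1}dy\ \ge\ \frac{r^{1-\alpha}}C\int_0^{(\vartheta r)^\alpha}\big((2r)^{1-\alpha}\Lambda\big)^{m-1}d\Lambda\ \ge\ \frac{\vartheta^{\alpha m}r^m}C.\tag{5.7}$$

We claim that for $y\in S_{x,r}$ and all $t$,

$$|\log(N_x(t)/n_y(t))|\le Cr^\alpha,\qquad\int_{B(y,1)}|h(y')-t|\,dy'\le Ce^{C(\vartheta r)^\alpha}N_x(t).\tag{5.8}$$

For the first inequality, apply (5.4) in both directions to $x$ and $x(z_x)$, and then use (5.6).

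For the second, note that by (2.1) the integral is at most $C_0\exp\{C_0(1+|y-z_{x'}|)^\alpha\}N_{x'}(t)$ for every $x'$. If $|y-z_x|\le\vartheta r$, take $x'=x$. Otherwise, since $\alpha>1$, the minimum of $\omega$ on $[z_x,y]$ is at most $\vartheta r$. By (5.5), the maximum is at most $2\vartheta r$. Take $x'=x(y)$, pass from $n_y$ to $n_{z_x}$ by (5.6), and pass from $n_{z_x}$ to $N_x$ by (5.4). Each of the three factors is at most $Ce^{C(\vartheta r)^\alpha}$. This proves (5.8).

*Step 4. Summation over the scales.* Fix a point $y$ and a scale $r$. Let $X(y,r)$ be the set of $x$ such that $(x,r)$ is active and $y\in S_{x,r}$. For $x,x'\in X(y,r)$, formulas (5.1) and (5.8) give

$$d_{x'}\le2N_{x'}(u_x)\le e^{Cr^\alpha}d_x,\qquad|u_x-u_{x'}|\le Ce^{C(\vartheta r)^\alpha}(d_x+d_{x'}).$$

The second bound comes from integrating $|u_x-u_{x'}|\le|h-u_x|+|h-u_{x'}|$ over $B(y,1)$. Now fix $\vartheta$ small, and then $r_0$ large, so that its factor $Ce^{C(\vartheta r)^\alpha}$ is at most $\frac14e^{r^\alpha/2}$ for $r\ge r_0$.

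By the first bound, $X(y,r)$ splits into at most $C$ classes, in each of which the numbers $d_x$ differ by a factor of at most $e^{r^\alpha/2}$. Within a class, $|u_x-u_{x'}|\le\frac12e^{r^\alpha}d_x$.

Let $t_+$ and $t_-$ be the supremum and the infimum of $u_x$ over one class. For every $x$ in the class, both are within $\frac12e^{r^\alpha}d_x$ of $u_x$. So on $E_{x,r}$ we have $|h-u_x|\le2(h-t_+)_++2(t_--h)_+$. Therefore $\sigma_{x,r}\le2D_x(t_+)+2D_x(t_-)$. Adding over the classes,

$$\int_{X(y,r)}\sigma_{x,r}\,q(dx)\le C\mathcal D\cdot1\{\omega(y)\le2r\}.$$

Multiply by $(\omega(y)/r)^{\alpha-1}$, integrate in $y$, and sum over the scales. Note that $\omega(y)\le2r$ implies $|y|\le3\rho$. By Fubini's theorem and (5.7),

$$\int_{X_1}a_x\,q(dx)\le C\mathcal D\int_{|y|\le3\rho}\ \sum_{r\ge\omega(y)/2}\Big(\frac{\omega(y)}r\Big)^{\alpha-1}dy .$$

The scales are dyadic and $\alpha>1$, so the inner sum is bounded by a constant. This proves (5.3).

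*Step 5. The remaining terms.* The inactive scales contribute at most $\sum_rd_x/r\le d_x/8$ to $\sum_rr^m\sigma_{x,r}$. By (5.3), it remains only to integrate $d_x$ over $X_2=\{x\in X_1:a_x<d_x/8\}$.

Let $x\in X_2$. Each of $(h-u_x)_+$ and $(u_x-h)_+$ has $P_x$-integral $d_x/2$. The sets $E_{x,r}$ account for at most $d_x/4$ of it. Off these sets $|h-u_x|\le e^{r_0^\alpha}d_x$, so the rest of the complement of $B(z_x,K_2r_0)$ accounts for at most $d_x/8$. Thus both integrals over $B(z_x,K_2r_0)$ are at least $d_x/8$. By (2.1),

$$D_{x'}(u_x)\ge d_x/C\qquad\text{whenever }|z_{x'}-z_x|\le1 .$$

Partition the ball $\{|z|\le R\}$ into at most $CR^m$ Borel sets of diameter at most 1, and group the states of $X_2$ according to $z_x$. In each nonempty group choose $x$ with $d_x$ at least half the supremum over the group. Then $d_{x'}\le CD_{x'}(u_x)$ throughout the group. Hence $\int_{X_2}d_x\,q(dx)\le CR^m\mathcal D$, and (5.2) follows. $\square$

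We return to the theorem. Put $\delta=\delta_\rho$. Since $|J(f)-\widetilde J(f)|\le2$, we may assume that $\delta$ is below a small constant, and in particular that $\delta\le1/2$. The measures $P_x,\widetilde P_x$ are the images of $\mu,\widetilde\mu$ under the same map. So (2.3) gives

$$|\widetilde P_x(B)-P_x(B)|\le\delta\,(r/\rho)^m\big(P_x(B)+e^{-r^\alpha}\big),\qquad1\le r\le\rho.\tag{5.9}$$

Let $e_x=\int h\,d\widetilde P_x-u_x$ and $U=\int|e_x|\,\widetilde q_f(dx)<\infty$. Integrating (2.2) against $\widetilde q_f$ shows that $|\widetilde J(f)-J(f)|\le U$. Also,

$$|e_x|\le\sum_\pm\int_0^{\exp(\rho^\alpha)}\big|(\widetilde P_x-P_x)\{\pm(h-u_x)>v\}\big|\,dv .$$

If $d_x\le1$, then (5.9) with $r=\rho$ gives $|e_x|\le3\delta$.

If $d_x>1$, apply (5.9) with the nondecreasing function $\varrho(v)=\min\{\rho,(2\log(e+v/d_x))^{1/\alpha}\}$ in place of $r$. We have

$$\int_0^{\exp(\rho^\alpha)}\varrho(v)^me^{-\varrho(v)^\alpha}dv\le Cd_x+\rho^m,$$

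$$\int_0^\infty\varrho(v)^mP_x\{|h-u_x|>v\}\,dv\le\int|h-u_x|\,\varrho(|h-u_x|)^m\,dP_x\le C\Big(d_x+\sum_rr^m\sigma_{x,r}\Big).$$

Lemma 1 with $q=\widetilde q_f$ now yields

$$U\le C\delta\,(1+\mathcal D).\tag{5.10}$$

We bound $\mathcal D$ by a discrete analogue of Tanaka's formula for local time. It suffices to consider $t\in[\inf h,\sup h]$, because $D_x(t)=0$ otherwise. By (5.9) with $r=\rho$, we have $P_x(B)\le2\widetilde P_x(B)+e^{-\rho^\alpha}$. Therefore $D_x(t)\le2\widetilde D_x(t)+1$, where $\widetilde D_x$ is defined from $\widetilde P_x$. Moreover,

$$\widetilde D_x(t)=\int(h-t)_+\,d\widetilde P_x-(u_x+e_x-t)_+ .$$

By the invariance of $\widetilde q_f$ and (5.1),

$$\int\widetilde D_x(t)\,\widetilde q_f(dx)=\int\big[(h(x)-t)_+-(u_x+e_x-t)_+\big]\,\widetilde q_f(dx)\le2+U .$$

Thus $\mathcal D\le5+2U$. For small $\delta$, (5.10) gives $U\le C\delta$, which proves (2.5). Only measurability of $H,G,c$ was used. Finally, $\Delta\le2\sup_f|J(f)-\widetilde J(f)|$. $\square$

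## 6. THE PROOF OF COROLLARY 1

For the upper bound in (a), project the sample mean and covariance on the parameter set of $\mathcal N$. Round the result to a finite $n^{-1/2}$-net of that set, and use a policy that is optimal for the law obtained. Then $E(e_1+e_2)\le Cn^{-1/2}$, and Theorem 2 with (3.1) gives the bound.

For the lower bounds we use Le Cam's two-point method (see [11]). Let $\rho=R/C_1$, and let $\kappa_1$ be a small constant.

- In (a), take $\mu=N(0,I)$ and $\widetilde\mu=N(0,(1+e_2)I)$, with $e_2=\kappa_1\min\{n^{-1/2},R^{-\max(m,2)}\}$.
- In (b), take the pair of Example 2 with $g=g_0$, $t=\rho$ and $\varepsilon=\kappa_1\min\{1,e^{\rho^\alpha/2}n^{-1/2}\}$.

By Section 3, in both cases (4.1) holds for large $R$, and $\delta_{C_2R}\le C\kappa_1$. Also, $\delta_\rho$ is at least $\kappa_1/C$ times the minimum appearing in the corollary. The Kullback–Leibler divergence of $\widetilde\mu^{\otimes n}$ from $\mu^{\otimes n}$ is at most $C\kappa_1^2$.

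Consider the Borel model of Step 5 in Section 4. For a stationary $f$, put $Z_1=Z\cap\{f=1\}$. Then $w(f)$ is the average of the function $P_x(Z_1)/\tau\in[0,1]$ under $q_f$, and similarly for $\widetilde w(f)$. By the choice of $Z$,

$$|\widetilde P_x(Z_1)-P_x(Z_1)|\le\tau\,|\nu|(\mathbb R^m)\le4\tau\,\eta(1).$$

Apply (2.5) with the Borel cost $P_x(Z_1)/\tau$. For small $\kappa_1$ we get $|w(f)-\widetilde w(f)|\le C\kappa_1\le1/2$. By (4.12), the losses of $f$ under $\mu$ and under $\widetilde\mu$ add up to at least $\Theta/20$. In a sufficiently close Lipschitz model from Step 6, they add up to at least $\Theta/30$, for every $f$.

For small $\kappa_1$, Pinsker's inequality shows that the minimum of the measures $\mu^{\otimes n}$ and $\widetilde\mu^{\otimes n}$ has mass at least $1/2$. Hence every rule $\widehat f$ has expected loss at least $\Theta/120\ge\delta_\rho/C$ under one of the two laws. $\square$
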